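# Instance-Optimal First-Order Methods for Regularized $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin and Deng recently showed that regularized $\ell_p$ regression with $1\le p<2$ can be solved to accuracy $\varepsilon$ with $O(m^{1/p-1/2}\|A\|D\varepsilon^{-1/p})$ matrix–vector products, and that no deterministic method does better in the worst case. We replace this worst-case rate by a rate for each matrix. Let $a_k(A)$ be the approximation numbers of $A$ as a map from $\ell_2$ to $\ell_p$, and let $K(A)=\min_k\{k+a_{k+1}(A)D\varepsilon^{-1/p}\}$. For $1<p<2$, we give a deterministic method that needs no prior information about $A$ and uses $O_p(K(A))$ products, plus a doubly logarithmic term that is unnecessary without regularization. For every matrix $\bar A$, we prove that even randomized methods need $\Omega(K(\bar A))$ products on the class $AA^\top\preceq\bar A\bar A^\top$. Two consequences hold for all $1\le p<2$. The factor $m^{1/p-1/2}\|A\|$ can be replaced by the smaller norm $\|A\|_{2\to p}$. When the row norms of $A$ have bounded $\ell_p$ norm, the optimal complexity is $\Theta(\varepsilon^{-2/(3p)})$.

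## 1 Introduction

For $p\in[1,2)$, we study the problem
$$
\min_{u\in\mathbb R^n}\Big\{F(u):=f(u)+\omega(u)=\frac1p\|Au-b\|_p^p+\omega(u)\Big\},\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m. \tag{1}
$$
The regularizer $\omega$ is convex, and $A$ is available only through matrix–vector products. Let $D$ bound the distance from the initial point to a minimizer, let $\varepsilon$ be the target accuracy, and write
$$\eta:=D\varepsilon^{-1/p}.$$

Xin and Deng (2026) combine $p$-Huber smoothing with acceleration and solve (1) with $O(1+m^{1/p-1/2}\|A\|\eta)$ products. They also prove a matching lower bound for deterministic methods. Their hard matrix has many singular values of order $\|A\|$, and every vector in its range is spread over the $m$ rows. Other matrices may be much easier. We ask which property of a given matrix determines the cost of solving (1).

The answer is expressed through the approximation numbers
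$$
a_k(A):=\min_{\operatorname{rank}B<k}\|A-B\|_{2\to p},\qquad \|A\|_{2\to p}:=\max_{\|u\|_2\le1}\|Au\|_p,
$$
and the quantity
$$
K(A):=\min_{k\ge0}\{k+\eta\,a_{k+1}(A)\}. \tag{2}
$$
Taking $k=0$ gives $K(A)\le\eta\|A\|_{2\to p}\le m^{1/p-1/2}\|A\|\eta$. The first inequality can lose a power of $1/\varepsilon$, and the second can lose the entire factor $m^{1/p-1/2}$.

### 1.1 Contributions

First, we give a deterministic method that solves (1) with
$$
O\big(\sqrt\mu\,K(A)+\ln\ln(16+\eta\|A\|_{2\to p})\big),\qquad \mu:=\min\Big\{\frac1{p-1},\,2\ln(m+1)\Big\},
$$
products (Theorem 3.3). It is given $D$ and $\varepsilon$, but no norm of $A$. The method keeps one smoothing radius per residual, together with a subspace on which $A$ is known. When a step fails a smoothness test, both are enlarged. The main technical result bounds the number of such failures.

Second, we prove a lower bound for every matrix $\bar A$. A randomized method that is told $\bar A$ and is promised $AA^\top\preceq\bar A\bar A^\top$ needs at least $cK(\bar A)-2$ products (Corollary 3.6). This is the sense in which our method is instance-optimal. For unregularized regression with $1<p<2$, the two bounds agree up to constants depending only on $p$. For $p=1$ and general $\bar A$, a factor $\sqrt{\ln(m+1)}$ remains between them.

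Finally, we obtain three consequences with universal constants for all $1\le p<2$:

- A simple variant, with one proximal evaluation per step, uses $O(1+\eta\|A\|_{2\to p})$ products.
- If the rows $A_i$ satisfy $\sum_i\|A_i\|^p\le R^p$, the optimal complexity in high dimension is $\Theta((RD)^{2/3}\varepsilon^{-2/(3p)})$. On this class, the bound of Xin and Deng gives $O(m^{1/p-1/2}RD\varepsilon^{-1/p})$.
- Their lower bound holds for randomized methods, still in dimensions proportional to the number of queries.

### 1.2 Related work

**Smoothing and adaptive methods.** Acceleration of a smoothed objective is due to Nesterov (2005), and the $p$-Huber function to Bubeck et al. (2018). Adil et al. (2019) use coordinatewise thresholds within iterative refinement. Our radii accumulate squared increments as in diagonal AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). The smoothness test has an additive tolerance, as in the universal method of Nesterov (2015). Our one-step inequality is of the type introduced by Monteiro and Svaiter (2013).

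**Methods that exploit spectral decay.** Conjugate gradients are known to be insensitive to a few large eigenvalues (Axelsson and Lindskog, 1986), and Liu et al. (2023) exploit eigenvalue decay in smooth minimization. The closest algorithmic work is that of Karmarkar, O'Carroll and Sidford (2025). We adopt their "smooth-until-proven-guilty" principle, in which every step either makes progress or improves a low-rank model of $A$. For composite games on Euclidean balls they obtain $O((\|A\|_{S_s}/\varepsilon)^{s/(s+1)})$ products, where $S_s$ is a Schatten norm. They later obtained $\tilde O(\varepsilon^{-2/3})$ for games on simplices (Karmarkar et al., 2026). Applying the Euclidean result to $\ell_1$ regression, by enclosing the dual cube in a ball, multiplies the norm by $\sqrt m$. We avoid this loss by changing the geometry and the model together. Loginov et al. (2026) combine curvature learning with a power–Huber regularizer for a different problem, quadratic minimization over $\ell_p$ balls.

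**Lower bounds.** Xin and Deng use the deterministic construction of Ouyang and Xu (2021) and a Kashin embedding. For randomized least squares, Braverman et al. (2020) give bounds that are tight up to logarithmic factors. Dereziński, Epperly and Meyer (2026) and Shamir (2026) remove these factors for linear systems, in dimension at least quadratic in the number of queries. We use the standard Gaussian conditioning argument from this literature. We then compare Gaussian matrices of neighboring shapes, an idea related to the rank-testing bound of Sun et al. (2019). The Kashin embedding is replaced by a Dvoretzky-type lemma for an arbitrary matrix, based on a change of density in the style of Lewis (1978).

## 2 Problem formulation and coordinatewise smoothing

We keep the assumptions of Xin and Deng. The function $\omega$ is proper, lower semicontinuous and convex, and $\operatorname{prox}_{\omega/\gamma}$ is available for all $\gamma>0$. We are given $u_0\in\operatorname{dom}\omega$ and $D>0$ such that $\|u_0-u^\star\|\le D$ for some minimizer $u^\star$. A point $u$ is $\varepsilon$-optimal if $F(u)-F^\star\le\varepsilon$, where $F^\star=F(u^\star)$.

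The oracle model is also theirs. We count products $Au$ and $A^\top v$, and a *paired query* returns one of each. Proximal evaluations and computations with known quantities are unrestricted.

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_k(A)$ is the $k$th largest singular value, and $\|A\|_{p,2}:=(\sum_i\|A_i\|^p)^{1/p}$. Powers and products of vectors are coordinatewise. The letters $c,C$ denote positive universal constants. Hölder's inequality gives $a_k(A)\le m^{1/p-1/2}\sigma_k(A)$.

### 2.1 Composite surrogate

The $p$-Huber function with radius $\tau>0$ is
$$
\phi_\tau(r):=\int_0^{|r|}t\max\{\tau,t\}^{p-2}\,dt .
$$
For a vector of radii $\rho\in(0,\infty)^m$, define
$$
\Phi_\rho(r):=\sum_i\phi_{\rho_i}(r_i),\qquad F_\rho(u):=\Phi_\rho(Au-b)+\omega(u),
$$
and let $V_\rho(r',r):=\Phi_\rho(r')-\Phi_\rho(r)-\langle\nabla\Phi_\rho(r),r'-r\rangle$. We measure a change $h$ of the residual by
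$$
H_\rho(h):=\sum_i\big[(\rho_i^2+h_i^2)^{p/2}-\rho_i^p\big].
$$

**Proposition 2.1.** *The function $\Phi_\rho$ is convex, has a Lipschitz gradient, and is non-increasing in each $\rho_i$. Moreover,*
$$
F-\tfrac12\|\rho\|_p^p\le F_\rho\le F,\qquad V_\rho(r+h,r)\le3H_\rho(h)\quad\text{for all }r,h\in\mathbb R^m.
$$

Thus $H_\rho(h)$ has two roles. It bounds the linearization error along $h$, and it equals the increase of $\|\rho\|_p^p$ when $\rho^2$ is replaced by $\rho^2+h^2$.

### 2.2 A directional smoothness test

For an integer $N\ge1$, set
$$
\kappa:=\frac{\varepsilon}{16N},\qquad \delta:=\frac{11D}{N^{3/2}},\qquad L:=\frac{6\kappa}{\delta^2}. \tag{3}
$$

**Definition 2.2.** A vector $e\in\mathbb R^n$ *passes* if $e=0$ or $H_\rho(\delta Ae/\|e\|)\le\kappa$. Otherwise it *fails*.

**Proposition 2.3.** *If $e$ passes, then $3H_\rho(tAe)\le3\kappa+\frac L2\|te\|^2$ for all $t\in\mathbb R$. If $e$ fails, it has a positive multiple $\tilde e$ with $\|\tilde e\|\le\delta$ and $H_\rho(A\tilde e)=\kappa$.*

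## 3 Instance-optimal matrix–vector complexity

Subsection 3.1 describes the method, Subsection 3.2 bounds its cost, and Subsection 3.3 gives the lower bound. All proofs are in Appendix A.

### 3.1 Accelerated proximal gradient with adaptive smoothing and deflation

The method first spends three products to obtain $y_0\in\operatorname{dom}\omega$ and a number $\Delta\ge\varepsilon$ with
$$
F(y_0)-F^\star\le\Delta\le\varepsilon\big(1+8(\eta\|A\|_{2\to p})^p\big); \tag{4}
$$
see Lemma A.2. Let $\beta_0:=400\Delta/\varepsilon$, and let $J$ be the least positive integer with $\beta_0\le9^{2^J}$. The method then runs Algorithm 1 for $N=J,2J,4J,\dots$ until a stage returns a point.

Each stage maintains a subspace $\mathcal U\subseteq\mathbb R^n$ on which $A$ is known. Let $P$ be the orthogonal projector onto $\mathcal U$, and let $P^\perp=I-P$. Products with $AP$ and its transpose require no queries.

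---

**Algorithm 1: one stage with parameter $N$**

**Initialize:** $\kappa,\delta,L$ by (3); $\rho_i\leftarrow(N\kappa/m)^{1/p}$ for all $i$; $\mathcal U\leftarrow\{0\}$; $(y,z,\beta)\leftarrow(y_0,u_0,\beta_0)$.

Repeat the following trial. **Return** $y$ after $2N$ acceptances, or **abort** after $N$ rejections.

1. Set $\alpha=\frac{\sqrt\beta}{1+\sqrt\beta}$, $\ M=\frac{2L}{1-\alpha}$, $\ x=(1-\alpha)y+\alpha z$, and $\hat v=\nabla\Phi_\rho(Ay-b)$.
2. Define
$$S(d):=\Phi_\rho(Ax-b+APd)+\langle P^\perp A^\top\hat v,d\rangle+\tfrac M2\|d\|^2 .$$
Find $d$ and $s\in\partial\omega(x+d)$ with $\|\nabla S(d)+s\|^2\le M\kappa$.
3. Set $v=\nabla\Phi_\rho(Ax-b+APd)$, $\ e'=P^\perp d$, and $e''=P^\perp A^\top(v-\hat v)$.
4. If $e'$ and $e''$ both pass, **accept**:
$$y\leftarrow x+d,\qquad z\leftarrow z-\frac{A^\top v+s}{\alpha M},\qquad\beta\leftarrow(1-\alpha)\beta .$$
5. Otherwise **reject**. Rescale a failing vector to a vector $e$ with $H_\rho(Ae)=\kappa$, and set, in this order,
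$$\rho\leftarrow\sqrt{\rho^2+(Ae)^2},\qquad w\leftarrow\rho^{p-2}\,Ae,\qquad\mathcal U\leftarrow\mathcal U+\operatorname{span}\{e,A^\top w\}.$$

---

Step 2 approximately minimizes $S(d)+\omega(x+d)$. Once $S$ is formed, this takes finitely many proximal evaluations and no queries. The next lemma controls accepted trials.

**Lemma 3.1.** *Let $y\in\operatorname{dom}\omega$, $z\in\mathbb R^n$, $\alpha\in(0,1]$, $M>0$ and $x=(1-\alpha)y+\alpha z$. For any $r\in\mathbb R^m$, $y^+=x+d$ and $s\in\partial\omega(y^+)$, set $g=A^\top\nabla\Phi_\rho(r)+s$ and $z^+=z-g/(\alpha M)$. Then*
$$
F_\rho(y^+)-F^\star+\tfrac{\alpha^2M}2\|z^+-u^\star\|^2\le(1-\alpha)\big(F_\rho(y)-F^\star\big)+\tfrac{\alpha^2M}2\|z-u^\star\|^2+T_1+T_2,
$$
*where*
$$
T_1=V_\rho(Ay^+-b,r)-\tfrac M2\|d\|^2,\qquad T_2=\tfrac1{2M}\|g+Md\|^2-(1-\alpha)V_\rho(Ay-b,r).
$$

The tests on $e'$ and $e''$ bound $T_1$ and $T_2$, respectively.

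### 3.2 Upper bound on matrix–vector complexity

Let $\widehat K(A)$ be the smallest of the four numbers
$$
\min_{k\ge0}\{k+\sqrt\mu\,\eta\,a_{k+1}(A)\},\quad
\min_{k\ge0}\{k+m^{\frac1p-\frac12}\eta\,\sigma_{k+1}(A)\},\quad
\eta\|A\|_{2\to p},\quad
(\eta\|A\|_{p,2})^{2/3}. \tag{5}
$$
The first is at most $\sqrt\mu\,K(A)$. The other three do not involve $\mu$, which matters when $p$ is close to one.

**Lemma 3.2.** *If the stage with parameter $N$ aborts, then $N\le C\widehat K(A)$.*

To see the idea, let $e_j,w_j$ be the vectors from the $j$th rejection. Deflation makes the matrix $(\langle w_j,Ae_l\rangle)_{j,l}$ triangular, with diagonal entries at least $\kappa$. This alone does not prevent it from being close to a matrix of low rank. However, the radii only increase, and summation by parts shows that its symmetric part dominates $\frac\kappa2I$. We can therefore discard any $k\le N/2$ directions, however large $A$ is on them.

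**Theorem 3.3.** *Let $1\le p<2$. The method of Subsection 3.1 returns an $\varepsilon$-optimal point for (1) after finitely many proximal evaluations and at most*
$$
C\big(\widehat K(A)+\ln\ln(16+\eta\|A\|_{2\to p})\big)
$$
*matrix–vector products.*

Up to a universal constant, this never exceeds the complexity bound in Theorem 3.2 of Xin and Deng. For an example, let $A=\operatorname{diag}(i^{-\gamma})\,T$ with $T$ orthogonal and $\gamma>1/p-1/2$. Hölder's inequality gives $a_k(A)=O_{p,\gamma}(k^{-\gamma+1/p-1/2})$. The cost is then $O_{p,\gamma}(1+(\sqrt\mu\,\eta)^{1/(\gamma+3/2-1/p)})$, in place of $O(1+m^{1/p-1/2}\eta)$.

**Simplified variants.** In two cases the vector $\hat v$ and the initialization are unnecessary. Both variants run stages $N=1,2,4,\dots$ from $y=z=u_0$, set $M=L$, and test only $e'$. Until the $t$th acceptance they use $\alpha=\alpha_t\in(0,1]$, where $\alpha_1=1$ and $\alpha_t^2=(1-\alpha_t)\alpha_{t-1}^2$.

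- **Variant (a), without deflation.** Keep $P=0$, and update only $\rho$ at a rejection. Take $v=\nabla\Phi_\rho(Ax-b)$, $\ d=\operatorname{prox}_{\omega/L}(x-A^\top v/L)-x$, and $s=-Ld-A^\top v$.
- **Variant (b), for $\omega\equiv0$.** Let $\bar d$ minimize $\Phi_\rho(Ax-b+A\bar d)+\frac L2\|\bar d\|^2$ over $\mathcal U$. Take $v=\nabla\Phi_\rho(Ax-b+A\bar d)$, $\ d=-A^\top v/L$, and $s=0$.

**Theorem 3.4.** *Both variants return an $\varepsilon$-optimal point. Variant (a) uses at most $C(1+\eta\|A\|_{2\to p})$ products and proximal evaluations. Variant (b) uses at most $C(1+\widehat K(A))$ products.*

Variant (a) is ordinary accelerated proximal gradient in which backtracking changes the smoothing radii. It improves on the bound of Xin and Deng even when proximal evaluations are counted.

### 3.3 Lower bound on matrix–vector complexity

A method that knows $A$ needs no queries, so a lower bound must concern a class of matrices. For any matrix $\bar A$ with $m$ rows, let
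$$
\mathcal C(\bar A):=\{A\in\mathbb R^{m\times n}:AA^\top\preceq\bar A\bar A^\top\}=\{\bar AT\in\mathbb R^{m\times n}:\|T\|\le1\}.
$$
Every $A\in\mathcal C(\bar A)$ satisfies $a_k(A)\le a_k(\bar A)$ for all $k$. The class $\|A\|\le\Lambda$ is $\mathcal C(\Lambda I_m)$.

**Theorem 3.5.** *Fix $p\in[1,2)$, $\bar A$, $u_0$, $D>0$, an integer $Q\ge0$, and $n\ge53(Q+2)$. Consider a randomized algorithm that knows these data and $b$, and makes at most $Q$ paired queries. There is an instance of (1) with $A\in\mathcal C(\bar A)$, $\omega\equiv0$, $F^\star=0$ and a minimizer within distance $D$ of $u_0$ on which, with probability greater than $2/3$, the output $u$ satisfies*
$$
F(u)-F^\star\ge\frac1p\left(\frac{10^{-7}\,a_{840(Q+2)}(\bar A)\,D}{Q+2}\right)^p .
$$

**Corollary 3.6.** *Let $\bar A\in\mathbb R^{m\times n}$. A randomized algorithm that finds an $\varepsilon$-optimal point with probability at least $1/3$ on all unregularized instances with $A\in\mathcal C(\bar A)$ and distance bound $D$ needs at least $cK(\bar A)-2$ paired queries. Without knowing $\bar A$, variant (b) solves all these instances with at most $C(1+\sqrt\mu\,K(\bar A))$ products.*

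By Theorem 3.3, the upper bound extends to every regularizer at the cost of the additive doubly logarithmic term.

**Corollary 3.7.** *The following hold for all $1\le p<2$.*

1. *If $m\ge1680(Q+2)$ and $n\ge53(Q+2)$, every randomized algorithm making $Q$ paired queries has error at least $c\,m^{1-p/2}(\Lambda D/(Q+2))^p$, with probability greater than $2/3$, on some instance with $\|A\|=\Lambda$.*
2. *If $C\le(R\eta)^{2/3}\le\min\{m,n\}$, the deterministic and randomized complexities of (1) on the class $\|A\|_{p,2}\le R$ are both $\Theta((RD)^{2/3}\varepsilon^{-2/(3p)})$.*

## 4 Conclusion

For $1<p<2$, the approximation numbers of $A:\ell_2\to\ell_p$ determine the matrix–vector complexity of $\ell_p$ regression up to constants depending on $p$. A deterministic method attains this complexity without knowing them. We do not know whether the doubly logarithmic term is necessary for general regularizers, or whether the factor $\sqrt{\ln(m+1)}$ is necessary at $p=1$. The constants are not optimized, and the methods with deflation save products by doing more computation between queries.

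## Appendix A. Proofs of the main results

### A.1 Proofs for Section 2

#### A.1.1 Proof of Proposition 2.1

The derivative $\phi_\tau'(r)=r\max\{\tau,|r|\}^{p-2}$ is non-decreasing and $\tau^{p-2}$-Lipschitz. The integral defining $\phi_\tau$ is non-increasing in $\tau$, and
$$0\le|r|^p/p-\phi_\tau(r)\le(1/p-1/2)\tau^p\le\tau^p/2 .$$

For the last claim, $\phi_\tau''$ exists almost everywhere, is even, and is non-increasing in $|r|$. Its integral over an interval of length $t$ is therefore largest when the interval is centered at zero. Since $\tau^2+t^2\le5\max\{\tau,t/2\}^2$,
$$
\phi_\tau'(r+t)-\phi_\tau'(r)\le t\max\{\tau,t/2\}^{p-2}\le\sqrt5\,t(\tau^2+t^2)^{p/2-1}\qquad(t\ge0).
$$
Integrating over $t\in[0,|h_i|]$ and summing over $i$ gives $V_\rho(r+h,r)\le(\sqrt5/p)H_\rho(h)$. ∎

#### A.1.2 Proof of Proposition 2.3

For $e\ne0$, the function $\lambda\mapsto H_\rho(\sqrt\lambda\,\delta Ae/\|e\|)$ is continuous, concave, non-decreasing, and zero at zero. If its value at $1$ is at most $\kappa$, it is bounded by $\kappa(1+\lambda)$. Taking $\lambda=\|te\|^2/\delta^2$ proves the first claim. Otherwise it equals $\kappa$ at some $\lambda\in(0,1)$. ∎

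### A.2 Proofs for Subsections 3.1 and 3.2

#### A.2.1 Two auxiliary lemmas

**Lemma A.1.** *For a standard Gaussian vector $\zeta$ and any matrix $X$, we have $\|X\|_{p,2}\le\sqrt{\pi/2}\ \mathbb E\|X\zeta\|_p$. Consequently $\|BZ\|_{p,2}\le\sqrt{\pi/2}\,\|B\|_{2\to p}\|Z\|_F$.*

*Proof.* We have $\mathbb E|(X\zeta)_i|=\sqrt{2/\pi}\,\|X_i\|$, so the first claim is Jensen's inequality for $\|\cdot\|_p$. The second follows from $\mathbb E\|Z\zeta\|\le\|Z\|_F$. ∎

**Lemma A.2.** *A point $y_0$ and a number $\Delta\ge\varepsilon$ satisfying (4) can be found with three products and finitely many proximal evaluations.*

*Proof.* Compute $g_0\in\partial f(u_0)$ with two products, and let
$$l(u):=f(u_0)+\langle g_0,u-u_0\rangle+\omega(u)\le F(u).$$
Let $u_0+d_\gamma$ minimize $l+\frac\gamma2\|\cdot-u_0\|^2$, which takes one proximal evaluation. Since $u_0\in\operatorname{dom}\omega$, we have $d_\gamma\to0$ as $\gamma\to\infty$. Start at $\gamma=\varepsilon/D^2$ and double $\gamma$ until $\|d_\gamma\|\le2D$. Set $y_0=u_0+d_\gamma$.

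Monotonicity of $\partial l$ gives $\|d_{\gamma/2}\|^2+2\|d_\gamma\|^2\le3\|d_{\gamma/2}\|\|d_\gamma\|$, so $\|d_{\gamma/2}\|\le2\|d_\gamma\|$. At termination, either $\gamma=\varepsilon/D^2$ or $\|d_\gamma\|>D$. In both cases,
$$l(y_0)\le F^\star+\tfrac\gamma2(D^2-\|d_\gamma\|^2)\le F^\star+\varepsilon .$$
Subgradients of $|\cdot|^p/p$ at distinct points $r,r'$ differ by at most $2|r-r'|^{p-1}$. Hence $F(y_0)\le l(y_0)+2\|Ad_\gamma\|_p^p$. Take $\Delta=\varepsilon+2\|Ad_\gamma\|_p^p$. ∎

#### A.2.2 Proof of Lemma 3.1

Consider the affine function
$$
l(u):=\Phi_\rho(r)+\langle\nabla\Phi_\rho(r),Au-b-r\rangle+\omega(y^+)+\langle s,u-y^+\rangle ,
$$
whose gradient is $g$. It satisfies $l(u)\le F_\rho(u)-V_\rho(Au-b,r)$, with equality at $u=y^+$. In particular $l(u^\star)\le F^\star$. Since $l$ is affine,
$$
l(y^+)=(1-\alpha)l(y)+\alpha l(u^\star)+\alpha\langle g,z-u^\star\rangle+\langle g,d\rangle .
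$$
Expanding squares gives
$$
\alpha\langle g,z-u^\star\rangle+\langle g,d\rangle=\frac{\alpha^2M}2\big(\|z-u^\star\|^2-\|z^+-u^\star\|^2\big)+\frac{\|g+Md\|^2}{2M}-\frac M2\|d\|^2 .
$$
Substituting the relations for $l(y^+)$, $l(y)$ and $l(u^\star)$ proves the lemma. ∎

#### A.2.3 Proof of Lemma 3.2

For $j=1,\dots,N$, let $e_j,\rho_j,w_j$ be the vectors produced by the $j$th rejection, and let $r_j=Ae_j$. In this proof $\rho_j$ is a vector with entries $\rho_{j,i}$, and $\rho_0$ is the initial vector of radii. Put $Z=[e_1\cdots e_N]$ and $W=[w_1\cdots w_N]$. By construction,
$$
\|e_j\|\le\delta,\qquad\rho_j^2=\rho_{j-1}^2+r_j^2,\qquad w_j=\rho_j^{p-2}r_j,\qquad\|\rho_j\|_p^p=(N+j)\kappa .
$$
Each failing vector is orthogonal to the current subspace $\mathcal U$, so
$$
\langle e_j,e_l\rangle=0\quad\text{and}\quad\langle w_j,r_l\rangle=0\qquad(j<l). \tag{6}
$$
By (3), for any $\tau\ge0$,
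$$
(N\kappa)^{1/p}\le\tau\delta\sqrt N\quad\Longrightarrow\quad N\le176\,\tau\eta . \tag{7}
$$

*Step 1: the last two terms of (5).* Subadditivity of $t\mapsto t^{p/2}$ gives
$$N\kappa=\|\rho_N\|_p^p-\|\rho_0\|_p^p\le\|AZ\|_{p,2}^p .$$
Lemma A.1 and (7) yield $N\le C\eta\|A\|_{2\to p}$. This argument does not use (6), so it also applies without deflation.

By (6), $\|Z\|\le\delta$, and hence $\|AZ\|_{p,2}\le\delta\|A\|_{p,2}$. Applying (7) with $\tau=\|A\|_{p,2}/\sqrt N$ gives $N^{3/2}\le176\,\eta\|A\|_{p,2}$.

*Step 2: positivity.* For $0<s\le t$, we have
$$t^p-s^p\le t^{p-2}(t^2-s^2)\le\tfrac2p(t^p-s^p).$$
The first inequality uses $t^{p-2}\le s^{p-2}$, and the second uses concavity of $\lambda\mapsto\lambda^{p/2}$. Summing over coordinates,
$$
\kappa\le\langle w_j,r_j\rangle\le2\kappa . \tag{8}
$$
Fix $x\in\mathbb R^N$ and put $h_j=\sum_{l\le j}x_lr_l$, with $h_0=0$. By (6),
$$
\begin{aligned}
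x^\top W^\top AZx&=\sum_jx_j\langle w_j,h_j\rangle=\sum_{i,j}\rho_{j,i}^{p-2}(h_{j,i}-h_{j-1,i})h_{j,i}\\
&=\frac12\sum_jx_j^2\langle w_j,r_j\rangle+\frac12\sum_{i,j}\rho_{j,i}^{p-2}(h_{j,i}^2-h_{j-1,i}^2).
\end{aligned}
$$
For each $i$, the last sum over $j$ equals
$$\rho_{N,i}^{p-2}h_{N,i}^2+\sum_{j<N}\big(\rho_{j,i}^{p-2}-\rho_{j+1,i}^{p-2}\big)h_{j,i}^2 ,$$
which is non-negative because the radii do not decrease. Therefore
$$
x^\top W^\top AZx\ge\tfrac\kappa2\|x\|^2 . \tag{9}
$$

*Step 3: removing a matrix of low rank.* Fix $k\ge0$. If $N<2k$, there is nothing to prove for this $k$, so assume $N\ge2k$. Let $\operatorname{rank}B\le k$, and let $\Pi$ be the orthogonal projector onto $\ker(BZ)$. Then $\operatorname{rank}\Pi\ge N/2$ and $\|Z\Pi\|_F\le\delta\sqrt N$. Summing (9) over an orthonormal basis of this kernel gives
$$
\frac{N\kappa}4\le\operatorname{tr}(W^\top X),\qquad X:=(A-B)Z\Pi . \tag{10}
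$$

*Step 4: the first term of (5).* Each coordinate satisfies $\rho_{N,i}^p\le\rho_{0,i}^p+N\kappa=(m+1)\rho_{0,i}^p$. The $i$th row of $W$ obeys
$$
\|W_i\|^2=\sum_j(\rho_{j,i}^2)^{p-2}(\rho_{j,i}^2-\rho_{j-1,i}^2)\le\int_{\rho_{0,i}^2}^{\rho_{N,i}^2}t^{p-2}\,dt\le\mu\,\rho_{N,i}^{2(p-1)} .
$$
In the last step, direct integration gives the constant $1/(p-1)$. The bound $t^{p-2}\le\rho_{N,i}^{2(p-1)}/t$ gives the constant $2\ln(m+1)$.

Choose $B$ with $\|A-B\|_{2\to p}=a_{k+1}(A)$. By (10), Hölder's inequality and Lemma A.1,
$$
\frac{N\kappa}4\le\sum_i\|W_i\|\|X_i\|\le\sqrt\mu\,\|\rho_N\|_p^{p-1}\|X\|_{p,2}\le\sqrt{\frac{\pi\mu}2}\,(2N\kappa)^{1-1/p}a_{k+1}(A)\,\delta\sqrt N .
$$
Now (7) gives $N\le C\sqrt\mu\,\eta\,a_{k+1}(A)$.

*Step 5: the second term of (5).* Since $\rho_{j,i}^{p-2}\le(N\kappa/m)^{1-2/p}$, inequality (8) gives $\|W\|_F^2\le2N\kappa\,(N\kappa/m)^{1-2/p}$. Choose $B$ with $\|A-B\|=\sigma_{k+1}(A)$. Then
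$$
\frac{N\kappa}4\le\|W\|_F\|X\|_F\le\sqrt2\,(N\kappa)^{1-1/p}m^{1/p-1/2}\sigma_{k+1}(A)\,\delta\sqrt N ,
$$
and (7) completes the proof. ∎

#### A.2.4 Proof of Theorem 3.3

*Accepted trials.* Apply Lemma 3.1 with $r=Ax-b+APd$. Then $Ay^+-b-r=Ae'$. Since $e'$ passes, $\|e'\|\le\|d\|$ and $M\ge L$, Propositions 2.1 and 2.3 give $T_1\le3\kappa$.

To bound $T_2$, put $\hat r=Ay-b$. For every $h\in\mathbb R^m$, convexity and Proposition 2.1 give
$$
\Phi_\rho(r)+\langle v,\hat r+h-r\rangle\le\Phi_\rho(\hat r+h)\le\Phi_\rho(\hat r)+\langle\hat v,h\rangle+3H_\rho(h).
$$
Thus $V_\rho(\hat r,r)\ge\langle v-\hat v,h\rangle-3H_\rho(h)$. Take $h=Ae''/L$. Since $\langle v-\hat v,Ae''\rangle=\|e''\|^2$ and $e''$ passes,
$$
V_\rho(\hat r,r)\ge\frac{\|e''\|^2}{2L}-3\kappa .
$$
Also $g+Md=(\nabla S(d)+s)+e''$, so
$$
\frac{\|g+Md\|^2}{2M}\le\kappa+\frac{\|e''\|^2}M=\kappa+(1-\alpha)\frac{\|e''\|^2}{2L}.
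$$
Hence $T_2\le4\kappa$.

*The potential.* Define $\mathcal E:=F_\rho(y)-F^\star+L\beta\|z-u^\star\|^2$. Since $\alpha^2M/2=L(1-\alpha)\beta$, an acceptance gives $\mathcal E^+\le(1-\alpha)\mathcal E+7\kappa$. A rejection enlarges the radii and leaves $y,z,\beta$ unchanged, so it does not increase $\mathcal E$.

By (3), $LD^2=6\kappa N^3/121\ge\varepsilon/400$. Initially, therefore,
$$\mathcal E\le\Delta+L\beta_0D^2\le2L\beta_0D^2 .$$
If $\beta_t$ is the value of $\beta$ after $t$ acceptances, induction gives
$$
\mathcal E\le2L\beta_tD^2+7\kappa t . \tag{11}
$$

*Accuracy.* We have $\beta_{t+1}=\beta_t/(1+\sqrt{\beta_t})\le\sqrt{\beta_t}$, so $\beta_J\le9$. The numbers $\theta_t=\beta_t^{-1/2}$ satisfy $\theta_{t+1}^2=\theta_t^2+\theta_t$, which is at least $(\theta_t+1/3)^2$ once $\theta_t\ge1/3$. Since $N\ge J$, it follows that $\beta_{2N}\le9/N^2$.

Throughout a stage, $\|\rho\|_p^p\le2N\kappa$. By (11) and Proposition 2.1, a returned point satisfies
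$$
F(y)-F^\star\le\tfrac{108}{121}N\kappa+14N\kappa+N\kappa\le\varepsilon .
$$

*Cost.* The function $S$ is explicit and strongly convex, and its gradient has a computable Lipschitz bound $\gamma$. The proximal gradient iterates $d_j$ for $S(d)+\omega(x+d)$, with step $1/\gamma$, converge. They provide subgradients
$$s_j=\gamma(d_{j-1}-d_j)-\nabla S(d_{j-1})\in\partial\omega(x+d_j)$$
with $\nabla S(d_j)+s_j\to0$. Step 2 therefore terminates.

A trial computes $Ax$, $Ay$, $A^\top\hat v$, $A^\top v$, $Ae'$ and $Ae''$. A rejection also computes $A^\top w$ and $AA^\top w$, which keeps $AP$ known. A stage has at most $3N$ trials and so costs at most $24N$ products. By Lemma 3.2, some stage with $N\le\max\{J,2C\widehat K(A)\}$ returns a point. The stage costs sum geometrically, and (4) gives $J\le C\ln\ln(16+\eta\|A\|_{2\to p})$. ∎

#### A.2.5 Proof of Theorem 3.4

In variant (b), optimality of $\bar d$ means $PA^\top v+L\bar d=0$, so $\bar d=Pd$. In both variants we therefore have $v=\nabla\Phi_\rho(Ax-b+APd)$, $s\in\partial\omega(x+d)$ and $g=-Ld$. For an accepted trial, Lemma 3.1 applies with $T_1\le3\kappa$ and $T_2\le0$.

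After the $t$th acceptance, let $\mathcal E_t=F_\rho(y)-F^\star+\frac12\alpha_t^2L\|z-u^\star\|^2$. Rejections do not increase this expression. Thus $\mathcal E_1\le LD^2/2+3\kappa$ and $\mathcal E_t\le(1-\alpha_t)\mathcal E_{t-1}+3\kappa$, which give
$$\mathcal E_t\le\tfrac12\alpha_t^2LD^2+3\kappa t .$$
Since $\alpha_t\le2/(t+1)$, a returned point has error at most $\frac3{121}N\kappa+6N\kappa+N\kappa\le\varepsilon$.

A trial of variant (a) uses three products and one proximal evaluation. Its aborted stages are bounded by Step 1 in the proof of Lemma 3.2. A trial of variant (b) uses at most five products, and the whole proof of that lemma applies. Summing over stages gives both bounds. ∎

### A.3 Proofs for Subsection 3.3

As in Xin and Deng, we embed a hard Euclidean instance into $\ell_p$. Lemma A.3 supplies the embedding, and Lemma A.4 supplies the hard instance. We use two published results.

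- (Gordon, 1985.) Let $Y$ be a linear map from Euclidean $\mathbb R^m$ to a normed space. Let $\zeta\in\mathbb R^m$ and $\Gamma\in\mathbb R^{m\times k}$ be standard Gaussian. Then
$$
\mathbb E\|Y\zeta\|-\sqrt k\,\|Y\|\le\mathbb E\min_{\|x\|=1}\|Y\Gamma x\|\le\mathbb E\max_{\|x\|=1}\|Y\Gamma x\|\le\mathbb E\|Y\zeta\|+\sqrt k\,\|Y\| . \tag{12}
$$
- (Sankar, Spielman and Teng, 2006.) A standard Gaussian $G'\in\mathbb R^{\nu\times\nu}$ satisfies, for every $t>0$,
$$
\Pr\big[\sigma_{\min}(G')\le t/\sqrt\nu\big]\le2.35\,t . \tag{13}
$$

#### A.3.1 A subspace on which $\bar A$ is bounded below

**Lemma A.3.** *If $a:=a_{16k}(\bar A)>0$, there is a $k$-dimensional subspace on which $\|\bar Au\|_p\ge\frac a4\|u\|$.*

*Proof.* Put $N=16k$. Since $a>0$, we have $N\le m$. Let $\mathcal F$ be the compact convex set of symmetric $m\times m$ matrices $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X=N$. For $X\in\mathcal F$, define
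$$
q_i=\frac{X_{ii}}{2N}+\frac1{2m},\qquad\Theta=\operatorname{diag}\big(q_i^{1/p-1/2}\big),\qquad B=\Theta^{-1}\bar A .
$$
Since $\sum_iq_i=1$, Hölder's inequality gives $\|\Theta\|_{2\to p}\le1$. Hence $\sigma_N(B)\ge a$.

The correspondence $X\mapsto\arg\max_{Y\in\mathcal F}\operatorname{tr}(YBB^\top)$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we call $X$. In an eigenbasis of $BB^\top$, a maximizer has zero diagonal entries at all eigenvalues below $\sigma_N(B)^2$. Since $X\succeq0$, its range lies in the span of the eigenvectors with eigenvalue at least $a^2$.

Set $T=aB^\dagger X^{1/2}$, where $B^\dagger$ is the pseudoinverse. Then $T^\top T\preceq X$ and $\bar AT=a\Theta X^{1/2}$. Consequently
$$\|T\|\le1,\qquad\|T\|_F\le\sqrt N,\qquad\|\bar AT\|_{2\to p}\le a .$$
Using $q_i\ge X_{ii}/(2N)$,
$$
\|\bar AT\|_{p,2}^p=a^p\sum_iq_i^{1-p/2}X_{ii}^{p/2}\ge a^pN(2N)^{p/2-1}\ge\big(a\sqrt{N/2}\big)^p .
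$$
Lemma A.1 now gives $\mathbb E\|\bar AT\zeta\|_p\ge a\sqrt{N/\pi}$. By (12),
$$
\mathbb E\min_{\|x\|=1}\|\bar AT\Gamma x\|_p\ge\Big(\frac4{\sqrt\pi}-1\Big)a\sqrt k>\frac54a\sqrt k,\qquad\mathbb E\|T\Gamma\|\le5\sqrt k .
$$
So some $\Gamma$ satisfies $\min_{\|x\|=1}\|\bar AT\Gamma x\|_p>\frac a4\|T\Gamma\|$. For this $\Gamma$, the map $T\Gamma$ is injective, and its range is the required subspace. ∎

#### A.3.2 Hardness of finding an approximate null vector

**Lemma A.4.** *Let $j\ge1$ and $\nu=52j$, and let $G\in\mathbb R^{\nu\times(\nu+1)}$ be standard Gaussian. Suppose a randomized procedure adaptively makes at most $j$ forward and $j$ adjoint products with $G$, and let $x$ be its last forward query. Then*
$$\Pr\big[\|Gx\|<\|x\|/(50\sqrt\nu)\big]\le0.147 .$$

*Proof.* Fix the procedure's randomness. Replace each query by its normalized component orthogonal to the earlier queries of the same kind, and omit it if this component is zero. The original answers are recovered by linearity. Let $\mathcal U$ and $\mathcal V$ be the spans of the forward and adjoint queries made so far. Let $\mathcal X$ be the span of $\mathcal U$ and the adjoint answers.

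Given the history, the compression of $G$ from $\mathcal U^\perp$ to $\mathcal V^\perp$ is standard Gaussian, and the rest of $G$ is determined. This follows by induction: in orthonormal bases determined by the history, a new query reveals one column or row of this block. The next answer therefore has the following conditional law.

- A forward answer has a component in $\mathcal V$ determined by earlier answers, and a standard Gaussian component in $\mathcal V^\perp$.
- An adjoint answer has a determined component in $\mathcal U$ and a standard Gaussian component in $\mathcal X\cap\mathcal U^\perp$. Independently, its component in $\mathcal X^\perp$ has a uniform direction and a length with law $\chi_{\nu+1-\dim\mathcal X}$.

Now consider a second experiment, in which a simulator answers the queries using a square standard Gaussian matrix $G'\in\mathbb R^{\nu\times\nu}$. The simulator maintains a linear isometry $\iota:\mathcal X\to\mathbb R^\nu$.

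- On a forward query $u$, it extends $\iota$ to $\mathcal X+\operatorname{span}\{u\}$ by a fixed measurable rule and answers $G'\iota u$.
- On an adjoint query $v$, it writes $G'^\top v=\iota y+y'$ with $y\in\mathcal X$ and $y'\perp\iota\mathcal X$. It draws a uniform unit vector $\theta\in\mathcal X^\perp$, answers $y+\|y'\|\theta$, and sets $\iota\theta=y'/\|y'\|$.

These extensions exist because $\dim\mathcal X\le2j<\nu$, and $y'\ne0$ almost surely. The map $\iota$ sends each adjoint answer to the corresponding vector $G'^\top v$. The determined components are therefore the same functions of the visible history in both experiments. Applying the conditioning argument to $G'$ shows that the conditional laws differ in one respect only. With $k=\nu-\dim\mathcal X$, the new length has law $\chi_k$ instead of $\chi_{k+1}$.

The density of $\chi_{k+1}$ relative to $\chi_k$ is $t/\mathbb E\chi_k$. We have $\operatorname{Var}\chi_k\le1$, and $k\ge50j+1$ before each adjoint query. By Jensen's inequality,
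$$
\mathrm{KL}(\chi_{k+1}\,\|\,\chi_k)\le\ln\frac k{(\mathbb E\chi_k)^2}\le\ln\frac k{k-1}\le\frac1{50j}.
$$
By the chain rule and Pinsker's inequality, the two visible histories are within total variation distance $1/10$.

In the second experiment, the answer to $x$ is $G'\iota x$, whose norm is at least $\sigma_{\min}(G')\|x\|$. By (13), it is smaller than $\|x\|/(50\sqrt\nu)$ with probability at most $0.047$. This event depends only on the visible history, so the lemma follows. ∎

#### A.3.3 Proof of Theorem 3.5

Let $\nu=52(Q+2)$ and $a=a_{840(Q+2)}(\bar A)$. We may assume $a>0$. Since $16(\nu+1)\le840(Q+2)$, Lemma A.3 gives a matrix $U$ with $\nu+1$ orthonormal columns such that $\|\bar AUx\|_p\ge\frac a4\|x\|$ for all $x$. Since $n\ge\nu+2$, there is $E\in\mathbb R^{n\times(\nu+1)}$ with orthonormal columns and $E^\top u_0=0$.

Draw a standard Gaussian matrix $G=[G_0,\,-g_0]$ with $G_0\in\mathbb R^{\nu\times\nu}$. Put $x^\star=G_0^{-1}g_0$ and $\lambda=D/(20\sqrt\nu)$, and define
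$$
A=\bar AU\begin{pmatrix}G_0/(3\sqrt\nu)&0\\0&1\end{pmatrix}E^\top,\qquad b=\frac\lambda{3\sqrt\nu}\,\bar AU\begin{pmatrix}g_0\\0\end{pmatrix}.
$$
Run the algorithm on $(A,b)$. If it has not returned a point within $Q$ queries, define its output to be $u_0$. For the output $u$, write $E^\top u=(\lambda x,t)$ with $x\in\mathbb R^\nu$.

One forward product with $G$ reveals $g_0$, and hence $b$. Each paired query to $A$ needs one paired query to $G$. We append the forward query $(x,1)$, so Lemma A.4 applies with $j=Q+2$. The following four inequalities fail with probabilities at most $0.147$, $0.047$, $0.001$ and $0.085$, respectively:
$$
\|G_0x-g_0\|\ge\frac{\|x\|}{50\sqrt\nu},\qquad\sigma_{\min}(G_0)\ge\frac1{50\sqrt\nu},\qquad\|G_0\|\le3\sqrt\nu,\qquad\frac{\sqrt\nu}6\le\|x^\star\|\le20\sqrt\nu .
$$
The first two estimates are Lemma A.4 and (13). The third follows from (12) and Gaussian concentration, since $\nu\ge104$. For the fourth, $(x^\star,1)$ spans the uniformly distributed line $\ker G$. Thus $\|x^\star\|$ has the law of a ratio $\chi_\nu/\chi_1$ of independent variables. We have $\Pr[\chi_\nu\notin[\sqrt\nu/2,2\sqrt\nu]]\le0.001$ and $\Pr[\chi_1\notin[0.1,3]]\le0.084$.

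All four inequalities hold with probability at least $0.72$. On this event, $A\in\mathcal C(\bar A)$. The point $u^\star=u_0+E(\lambda x^\star,0)$ satisfies $Au^\star=b$ and $\|u^\star-u_0\|\le D$. Moreover,
$$
\|G_0x-g_0\|\ge\frac{\max\{\|x\|,\|x-x^\star\|\}}{50\sqrt\nu}\ge\frac{\|x^\star\|}{100\sqrt\nu}\ge\frac1{600}.
$$
Therefore
$$
\|Au-b\|_p\ge\frac a4\cdot\frac\lambda{3\sqrt\nu}\cdot\frac1{600}=\frac{aD}{144000\,\nu}\ge\frac{10^{-7}aD}{Q+2}.
$$
By averaging, there is a fixed $G$ satisfying the last three inequalities for which this bound holds with probability greater than $2/3$ over the algorithm's randomness. ∎

#### A.3.4 Proofs of Corollaries 3.6 and 3.7

Write $K=K(\bar A)$, and note that $K\le\operatorname{rank}\bar A\le n$. Suppose $Q+2\le2\cdot10^{-8}K$. Then $n\ge53(Q+2)$ and $840(Q+2)\le K/2$. By (2), $\eta\,a_{840(Q+2)}(\bar A)\ge K/2$. Theorem 3.5 gives error at least $2.5^p\varepsilon/p>\varepsilon$ with probability greater than $2/3$. This proves the lower bound in Corollary 3.6. The upper bound follows from Theorem 3.4 and $K(A)\le K(\bar A)$.

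For Corollary 3.7, we use the classical inequality
$$a_{k+1}(I_N)\ge(N-k)^{1/p-1/2}\qquad(k<N). \tag{14}$$
To verify it, let $\operatorname{rank}B\le k$, and let $x$ be a vertex of $\ker B\cap[-1,1]^N$. At least $N-k$ coordinates of $x$ equal $\pm1$. Hence $\|x\|_p^p\ge\|x\|^2\ge N-k$, and $\|(I-B)x\|_p/\|x\|\ge(N-k)^{1/p-1/2}$.

Part 1 follows from Theorem 3.5 and (14) with $\bar A=\Lambda I_m$. The scalar block in the construction ensures $\|A\|=\Lambda$ exactly, so the algorithm may also be told $\|A\|$.

The upper bound in part 2 is Theorem 3.3, because $\|A\|_{2\to p}\le\|A\|_{p,2}$. For the lower bound, suppose $Q+2\le c(R\eta)^{2/3}$ with $c$ sufficiently small. Put $N=1680(Q+2)\le\min\{m,n\}$, and let $\bar A$ be $RN^{-1/p}I_N$ padded with zero rows. Every $A\in\mathcal C(\bar A)$ has $\|A\|_{p,2}\le R$. By (14), $a_{N/2}(\bar A)\ge R/\sqrt{2N}$. Theorem 3.5 gives error at least
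$$\frac1p\left(\frac{10^{-7}RD}{\sqrt{3360}\,(Q+2)^{3/2}}\right)^p,$$
which exceeds $\varepsilon$ when $c$ is small enough. ∎

## Appendix B. Additional discussion

### B.1 Other Hölder-smooth losses

The upper bounds do not depend on the exact form of the scalar loss.

**Proposition B.1.** *Let $f(u)=\sum_i\psi_i((Au-b)_i)$, where each $\psi_i:\mathbb R\to\mathbb R$ is convex and its subgradients at distinct points $r,r'$ differ by at most $2|r-r'|^{p-1}$. Theorems 3.3 and 3.4 remain valid when the $p$-Huber function is replaced by*
$$\phi_{i,\tau}(r):=\int_{-1/2}^{1/2}\psi_i(r+\tau t)\,dt-\frac{\tau^p}4 .$$

*Proof.* The proofs use the loss only through Proposition 2.1 and the subgradient bound in Lemma A.2. The latter is assumed, so we check the former.

The derivative of the integral with respect to $\tau$ is
$$\int_0^{1/2}t\,\big[\psi_i'(r+\tau t)-\psi_i'(r-\tau t)\big]\,dt\in[0,\tau^{p-1}/4].$$
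Hence $\phi_{i,\tau}$ is non-increasing in $\tau$, and $\psi_i-\tau^p/4\le\phi_{i,\tau}\le\psi_i$.

The function $\phi_{i,\tau}$ is convex, and its derivative inherits the Hölder bound. Almost everywhere,
$$\phi_{i,\tau}''(r)=\frac{\psi_i'(r+\tau/2)-\psi_i'(r-\tau/2)}\tau\le2\tau^{p-2}.$$
For $t>0$, these bounds give
$$
\phi_{i,\tau}'(r+t)-\phi_{i,\tau}'(r)\le2t\max\{\tau,t\}^{p-2}\le2\sqrt2\,t(\tau^2+t^2)^{p/2-1}.
$$
Integration yields $V_\rho(r+h,r)\le3H_\rho(h)$. ∎

At $p=1$, this covers the hinge and quantile losses.
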